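# Exact Conditional Density Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian algorithms replace the data by a small summary, and outside exponential families the usual price is an approximate posterior. We show that this price can be avoided when the goal is to sample. We construct a one-pass algorithm whose output, after a burn-in, is distributed *exactly* according to the posterior given all the data so far. For a $p$-dimensional parameter it stores $O(p)$ numbers and $O(1)$ observations in expectation, and it uses $O(1)$ expected gradients and Hessian-vector products per observation. The guarantee covers log-concave models such as probit regression, with a burn-in polynomial in $p$. It also covers smooth identifiable models on a compact parameter space, and the static parameters of a dynamic linear model. For independent data and a hard storage limit linear in $p$, the total variation error can be made smaller than any prescribed power of $1/t$.

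## 1 Introduction

When data arrive indefinitely, a Bayesian analysis must decide what to keep. The theorem of Darmois, Koopman and Pitman (see Koopman, 1936) says that, under regularity conditions, only exponential families have sufficient statistics of fixed dimension. Even linear regression with $p$ predictors needs of order $p^2$ of them. Existing algorithms for general models therefore keep the data or accept an error.

Subsampling methods take the first route. Maclaurin and Adams (2014), Bierkens et al. (2019) and Cornish et al. (2019) preserve the exact target while reading few observations per iteration. The online sampler of Lee, Mangoubi and Vishnoi (2019) has polylogarithmic cost per observation. All of these need access to the past data. So does sequential Monte Carlo with rejuvenation (Chopin, 2002). Particle learning (Carvalho et al., 2010) discards the data, but it degenerates over long streams (Chopin et al., 2010).

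Assumed density filtering and streaming variational methods take the second route. Online Bernstein–von Mises theorems now show that suitable Gaussian updates merge with the posterior (Lee, Choi and Chae, 2025; Lee, Choi, Kim and Chae, 2026). They store a $p\times p$ matrix, and their error is positive at every sample size. Polynomial statistics improve the accuracy, at a storage cost that grows like $p$ to the power of the degree (Huggins et al., 2017). Perturbed stochastic gradient methods need only linear storage, but their guarantee is weak convergence (Fang et al., 2018).

Conditional density filtering (C-DF; Guhaniyogi, Qamar and Dunson, 2014) aimed at linear storage and correct draws together. It propagates surrogate statistics for the full conditionals, evaluated at running point estimates. Its convergence theorem requires a product of conditionals to merge with the posterior. This fails whenever the blocks remain correlated, as two regression coefficients with correlated predictors do. Its probit and dynamic linear model examples were left without a guarantee.

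We show that the goal of C-DF can be reached with error equal to zero. The construction is a rejection sampler built on three observations.

1. Under Poisson thinning, the number of times a proposal is inspected does not depend on the data. The algorithm can therefore decide before the stream begins what it will need to remember.
2. The surrogate statistic of one random full conditional, together with one random observation, gives an unbiased and accurate estimate of the log acceptance ratio.
3. A Gaussian proposal with nearly the right covariance can be generated by a matrix that is never formed. Its unknown determinant cancels.

Acceptance by Poisson thinning is taken from Beskos et al. (2006). Its combination with Taylor control variates is closest to Cornish et al. (2019). We also use iterate averaging (Polyak and Juditsky, 1992), reservoir sampling (Chao, 1982) and polynomial matrix square roots (see Chow and Saad, 2014). Removing bias by a rare expensive computation is in the spirit of Rhee and Glynn (2015). Jayaram et al. (2022) combine reservoirs with rejection to sample the items of a stream without error. To our knowledge, no earlier algorithm gives exact draws from a general non-conjugate posterior with storage bounded in the length of the stream.

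Section 2 describes the algorithm, and Section 3 applies it to three examples from the C-DF paper. Section 4 states the guarantees, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Exact conditional density filtering

Let $y_1,y_2,\dots$ be observations of $d$ numbers each, predictors included. Let $\theta\in\mathbb R^p$ have prior density $\pi_0$. Write $f_t(\theta)=\log\pi_0(\theta)+\log p_\theta(y_{1:t})$, and assume that the posterior $\pi_t\propto e^{f_t}$ is proper. Storage is counted in real registers, and arithmetic is exact.

To allow dependent data, we split the log-likelihood into *pieces*. Set $\ell_{i,0}(\theta)=\log p_\theta(y_i)$ and
$$\ell_{i,m}(\theta)=\log p_\theta(y_i\mid y_{i-m:i-1})-\log p_\theta(y_i\mid y_{i-m+1:i-1}),\qquad 1\le m<i,$$
with $\ell_{i,m}=0$ for $m\ge i$. Then $\log p_\theta(y_{1:t})=\sum_{i\le t}\sum_m\ell_{i,m}(\theta)$. For independent data only the lag $m=0$ occurs.

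The stream is divided into consecutive *shards*, of which the $j$-th has $j^2$ observations. Shards are only a clock and are not buffered. *Round* $n\ge 0$ consists of shards $2^n,\dots,2^{n+1}-1$. A piece is *internal* if $i-m,\dots,i$ lie in one shard. Let $\ell_i$ be the sum of the internal pieces ending at $i$, which is the log-density of $y_i$ given the earlier part of its shard.

We assume that, for fixed $c$ and $v$, such conditional log-densities, their gradients at $c$ and their Hessian products with $v$ can be computed along a run of observations in $O(p+d)$ registers.

### 2.1 Randomized surrogate statistics

Fix a tuning constant $B\ge\max(p,2)$ and a compact convex set $\Theta$. This set confines the point estimates and need not support the posterior. During shard $j$ the algorithm holds an estimate $c_j$ fixed. Starting from $c_1\in K_1=\Theta$, it sets
$$c_{j+1}=\operatorname{Proj}_{K_{j+1}}\!\big(c_j+g_j/B\big),\qquad g_j=j^{-2}\sum_{i\in\text{shard }j}\nabla\ell_i(c_j).\tag{1}$$
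By default $K_j=\Theta$. Let $\mu$ be the average, over $i\le t$, of the estimate in force at observation $i$.

For non-concave models on a box $\Theta$ we add a *grid search*. Round $n$ scores a regular grid with $\lfloor2^{n/p}\rfloor$ points per side, one point per shard, by the shard average of $\ell_i$. It keeps the best point $\hat\theta_n$. Round $n+1$ then uses $K_j=\{\theta\in\Theta:|\theta-\hat\theta_n|\le1/(n+1)\}$.

Let $Q_t$ be the sum over $i\le t$ of the second-order Taylor polynomials of $\ell_i$, each taken at the estimate in force. For an internal piece, let $r_{i,m}$ be $\ell_{i,m}$ minus its own Taylor polynomial. For any other piece let $r_{i,m}=\ell_{i,m}$. Then
$$f_t=\log\pi_0+Q_t+\sum_{i\le t}\sum_m r_{i,m}.\tag{2}$$

Storing $Q_t$ would take order $p^2$ registers. However, its dependence on one coordinate $\theta_a$, given the rest, is described by the affine function $\partial_aQ_t$. The $p+1$ coefficients of this function are running sums. They form a surrogate conditional sufficient statistic in the sense of C-DF.

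Take lag probabilities $\lambda_0=1$ for independent data, and $\lambda_m\propto(m+1)^{-3}$ otherwise. Give an internal piece in shard $j$ the weight $\omega_{i,m}=j^{-2}$, and every other piece the weight $1$. Put $\Omega_{t,m}=\sum_{i\le t}\omega_{i,m}$.

**Definition.** An *audit* draws a uniform coordinate $a$ and an independent lag $m\sim\lambda$ before the stream begins. It then maintains:

- the coefficients of $\partial_aQ_t$;
- the last $m$ observations;
- one index $\iota$, with the data $y_{\iota-m:\iota}$ and the estimate in force at $\iota$.

At time $t$ it replaces $\iota$ by $t$ with probability $\omega_{t,m}/\Omega_{t,m}$. Hence $\Pr(\iota=i\mid m)=\omega_{i,m}/\Omega_{t,m}$.

### 2.2 The algorithm

A *candidate* prepares a proposal in each round $n$. It draws $z\sim N(0,I)$ conditioned on $|z|\le R_n=16(p+n)$, and sets $v=z$ and $u=\tilde u=0$. On shard $j=2^n+s$ it accumulates the shard average $v'$ of $\nabla^2\ell_i(c_j)v$. It then updates, in this order,
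$$u\leftarrow u+\alpha_sv,\qquad\tilde u\leftarrow\tilde u-\alpha_sv',\qquad v\leftarrow v+v'/B,\qquad\text{where }\alpha_s=B^{-1/2}4^{-s}\tbinom{2s}{s}.\tag{3}$$
At the end of the round $u=Az$, for a matrix $A$ that depends only on the data. The triple $(z,u,\tilde u)$ is kept throughout round $n+1$.

Consider an infinite list of independent candidates. Each owns a uniform variable $U$ on $[0,1]$ and a rate-2 Poisson process on $[0,1/8]$, with an independent audit attached to each point. Set
$$\varepsilon_k=k^{-1/3}/8,\qquad\tau_k=k^{-\log k}/4.$$
During shard $k$, an audit is *active* if its point is at most $\varepsilon_k$. A candidate is *wide* if $U\le\tau_k$. It is *free* if it is not wide and has no active audit. Let $J_k$ be the index of the first free candidate.

**Algorithm 1 (exact C-DF).** Let $t$ lie in shard $k$ of round $n+1$. Write $\varepsilon=\varepsilon_k$, $\tau=\tau_k$ and $R=R_n$.

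1. **Retain.** Keep candidates $1,\dots,J_k$ and their active audits. Keep the raw data only if one of these candidates is wide.

2. **Update.** Pass $y_t$ to (1), (3) and the retained audits.

3. **Sample.** Examine the candidates in order and return the first accepted proposal.

   (a) A candidate that is not wide proposes $\theta=\mu+h$, where $h=u/\sqrt t$. Each of its active audits computes
   $$\begin{aligned}\hat w={}&\log\frac{\pi_0(\theta)}{\pi_0(\mu)}+\frac{|z|^2-u\cdot\tilde u}{2}+p\Big\{h_a\,\partial_aQ_t(\mu+h/2)+\frac{u_a\tilde u_a}{2}\Big\}\\&+\frac{\Omega_{t,m}}{\lambda_m\omega_{\iota,m}}\big\{r_{\iota,m}(\theta)-r_{\iota,m}(\mu)\big\}\end{aligned}\tag{4}$$
   and independently vetoes with probability $(\varepsilon-\hat w)/(2\varepsilon)$. The proposal is accepted if there is no veto.

   (b) A wide candidate draws a new $z$ from the density $\psi(z)\propto|z|^{-p-1}\mathbf 1\{|z|>R\}$. It computes $\theta=\mu+Az/\sqrt t$ from the raw data, and accepts with probability
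   $$\frac{(1-\tau)\,e^{-\varepsilon}\,e^{f_t(\theta)-f_t(\mu)}}{\tau\,Z_R\,\psi(z)},\qquad Z_R=\int_{|z|\le R}e^{-|z|^2/2}\,dz.\tag{5}$$

Probabilities are clipped to $[0,1]$, and undefined ones are set to zero. In round 0, step 3 returns $\mu$.

A free candidate is always accepted, so step 3 stops by $J_k$. Since $\varepsilon_k$ and $\tau_k$ decrease, nothing discarded in step 1 is needed later. At the start, only candidates $1,\dots,J_1$ have to be created.

## 3 Illustrating examples

### 3.1 Linear regression

Take the Gaussian linear model with unit error variance and a standard normal prior. Suppose the predictors are $N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/\kappa,\kappa]$. Suppose the true coefficient vector has norm at most $\kappa$, and let $\Theta$ be the ball of radius $\kappa+1$.

The remainders $r_{i,m}$ vanish, so an audit reduces to one row of $X'X$ and one entry of $X'y$. Theorem 4.4(a) applies with $B=O_\kappa(p)$. The algorithm draws exactly from a Gaussian with precision $X'X+I$ while using $O(p)$ registers on average.

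### 3.2 Binary response data

Take the probit model with the same prior, predictors and $\Theta$. The latent scores are integrated out, so $\ell_i(\theta)=\log\Phi(\pm x_i'\theta)$. This function is concave. On $\Theta$, it and its first three derivatives are $O_\kappa(1+|x_i|^3)$.

The function $-(\log\Phi)''$ is positive and continuous, and $x'\theta$ has bounded variance on $\Theta$. The expected negative Hessian is therefore at least $c(\kappa)I$ there. Theorem 4.4(a) applies with $B=O_\kappa(p^{3/2})$. Given an exact $\theta$, the latent score of any observation still in hand is drawn exactly from its truncated normal conditional.

| Method for the probit model | Storage | Total variation error |
|---|---|---|
| MCMC on all the data | $tp$ | Vanishes with the run length |
| C-DF with a window of length $b$ | $p^2+bp$ | No guarantee given |
| Online Gaussian updates | $p^2$ | Positive at every $t$ |
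| Algorithm 1 | $p$ in expectation | Zero after burn-in |
| Algorithm 1 with cap $N$ | $N^2p$ always | $O(t^{-N/9})$ after burn-in |

### 3.3 Dynamic linear model

Let $y_i\sim N(x_i,\sigma^2)$, where $x_i\sim N(\phi x_{i-1},\sigma_x^2)$ is stationary. The parameter $\theta=(\phi,\sigma_x^2,\sigma^2)$ lies in a compact box $\Theta\subset(-1,1)\times(0,\infty)^2$, on which the prior has a Lipschitz log-density. The true value is interior and has $\phi\ne0$.

Here $\ell_i$ comes from a Kalman filter restarted at each shard. The audits account for the dependence lost at the restarts. Theorem 4.4(c) gives exact draws of the static parameters, with expected storage and cost that do not grow in time.

## 4 Exactness of the sampler

### 4.1 Notation and framework

We call the algorithm *exact at time $t$* if its output has law $\pi_t$ when the data are held fixed. The norm $|\cdot|$ of a vector or array is Euclidean, and $\|\cdot\|$ is the operator norm. Throughout, $t$ lies in shard $k$ and $\gamma=k^{1/30}$. Note that $t\le k^3$, and that $t\ge k^3/4$ when $k\ge6$.

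**Definition.** The stream is *regular at time $t$* if there are a point $\theta_0$ and a $C^3$ function $L$ on $\Theta$ with the following properties.

- **(R1)** $\Theta$ has diameter at most $B$ and contains the ball of radius $1/B$ about $\theta_0$. On $\Theta$, $\log\pi_0$ is $B$-Lipschitz and $|\nabla^2L|,|\nabla^3L|\le B$. Also $\nabla L(\theta_0)=0$.
- **(R2)** For $B^2\gamma\le j\le k$, the set $K_j$ contains the ball of radius $j^{-1/2}$ about $\theta_0$, and $-\nabla^2L\succeq I/B$ on $K_j$.
- **(R3)** For $i\le t$ and $m\ge0$, the piece $\ell_{i,m}$ is $C^3$ on $\Theta$, with $|\nabla^\nu\ell_{i,m}|\le B\gamma\lambda_m/(m+1)$ for $0\le\nu\le3$.
- **(R4)** For $j\le k$, every initial segment $S\subset\{1,\dots,t\}$ of shard $j$, and $0\le\nu\le2$,
$$\sup_\Theta\Big|\sum_{i\in S}(\nabla^\nu\ell_i-\nabla^\nu L)\Big|\le B\gamma j.$$
- **(R5)** Either $f_t$ is concave, or $f_t(\theta)-f_t(\theta_0)\le-\sqrt t-(p+1)\log(1+|\theta-\theta_0|)$ whenever $|\theta-\theta_0|\ge t^{-1/10}$.

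These conditions are deterministic. Condition (R4) asks only for square-root fluctuations, with some slack. The algorithm knows neither $\theta_0$ nor $L$.

### 4.2 Finite sample results

**Lemma 4.1.** *For every stream and every $t$, Algorithm 1 holds $O(p+d)$ registers in expectation. Processing an observation and producing a draw take $O(1)$ expected evaluations of a conditional log-density, its gradient or a Hessian-vector product. The constants do not depend on $t$, $p$ or $B$.*

**Lemma 4.2.** *Algorithm 1 is exact at time $t$ if the following hold.*

*(i) The matrix $A$ is invertible.*

*(ii) For all $|z|\le R$ and all possible $(a,m,\iota)$, $|\hat w|\le\varepsilon$.*

*(iii) For all $|z|>R$, $\exp\{f_t(\mu+Az/\sqrt t)-f_t(\mu)\}\le\tau|z|^{-p-1}$.*

### 4.3 Main result

**Theorem 4.3.** *There is a universal constant $C$ such that Algorithm 1 is exact at every time $t\ge B^C$ at which the stream is regular.*

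For i.i.d. observations modelled as i.i.d., put $L=E\ell_1$ and $F=\max_{0\le\nu\le3}\sup_\Theta|\nabla^\nu\ell_1|$, where $\ell_1$ is assumed $C^3$ on $\Theta$. Their common law need not belong to the model.

**Theorem 4.4.**

*(a) Let the data be i.i.d., let the prior and likelihood be log-concave, and take $K_j=\Theta$. Assume (R1), $-\nabla^2L\succeq I/B$ on $\Theta$, and $EF^{500}\le B^{500}$. There is a universal $C$ such that, for each $T\ge B^C$, with probability at least $1-1/T$ over the data, Algorithm 1 is exact at every time $t\ge T$.*

*(b) Let the data be i.i.d. with $EF^{500}<\infty$. Let the prior be supported on a box $\Theta$ and have a Lipschitz log-density there. Assume $L(\theta_0)-L(\theta)\ge c|\theta-\theta_0|^2$ on $\Theta$, for an interior point $\theta_0$ and some $c>0$. Then for every sufficiently large $B$ and almost every stream, Algorithm 1 with grid search is exact at all but finitely many times.*

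*(c) The conclusion of (b) holds for the dynamic linear model of Section 3.3.*

**Remark.** When $d=O(p)$, the storage has the same order as the draw itself. Independent copies of the algorithm give independent posterior draws. Keeping the raw data until time $T$ covers the burn-in in (a).

**Remark.** There is no conflict with the Darmois–Koopman–Pitman theorem, because the stored state is not sufficient. The posterior appears only after averaging over the algorithm's random choices.

The storage is random, but it can be capped at little cost.

**Corollary 4.5.** *For independent data, keep only the first $N$ candidates, the $N$ audits with the smallest points in each, and no other raw data. Return $\mu$ if step 3 needs anything else. This sampler always uses $O(N^2(p+d))$ registers. Whenever Algorithm 1 is exact, the capped sampler has total variation error at most $t^{-N/9}+t^{-(\log t)/9}$.*

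### 4.4 Arbitrary streams

Regularity excludes singular posteriors and posteriors with several dominant modes. In fixed dimension, audits also handle these if the surrogate is a global polynomial, as in Huggins et al. (2017).

**Proposition 4.6.** *Consider a model for independent observations, with prior supported on $[-1,1]^p$. Suppose every possible $\ell_i$ extends holomorphically to a fixed complex neighbourhood of this cube, with a common bound. Then there is a one-pass sampler that is exact for every stream at every time. It stores $O(\log^p(t+1))$ coefficients and, on average, fewer than one observation.*

## 5 Summary and future work

In regular models, drawing from a posterior takes far less memory than representing it. The statistics of a few random conditionals, chosen in advance, together with a few random observations, remove the error of a Gaussian approximation completely. The storage is linear in the dimension, as C-DF intended.

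These are possibility results. The exponent $C$ and the moment order are large and have not been optimized, and we claim no practical advantage at realistic sample sizes. The registers hold ordinary sums, iterates and copies of observations, but we have not analysed rounding error. Draws made by one copy at different times are dependent. The main questions left open are the shortest burn-in compatible with linear storage, and the extension to models whose marginal likelihood cannot be evaluated.

## Appendix

### A Proofs

*Proof of Lemma 4.1.* A candidate fails to be free with probability at most $\tau+2\varepsilon\le1/2$. Whether it is retained depends only on earlier candidates. So the expected total of any per-candidate cost is at most twice its expectation for one candidate.

On average there are therefore at most two candidates and $4\varepsilon\le1/2$ audits. Each needs one Hessian-vector product per observation. A candidate uses $O(p+d)$ registers. An audit uses $O(p+(m+1)d)$ registers and $O(m+1)$ evaluations in step 3, and $Em<\infty$.

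A wide candidate costs $td$ registers and $O(t)$ evaluations. The expected number of wide candidates is at most $2\tau$, and $2\tau t\le k^{3-\log k}/2<5$. Recursion (1) and the grid search add $O(p+d)$ registers and $O(1)$ evaluations. ∎

*Proof of Lemma 4.2.* Fix the data, and with them $\mu$ and $A$. Since $Q_t$ is quadratic,
$$Q_t(\mu+h)-Q_t(\mu)=\sum_ah_a\,\partial_aQ_t(\mu+h/2).$$
Averaging (4) over $(a,m,\iota)$ and using (2) gives
$$E(\hat w\mid z)=w(z):=f_t(\theta)-f_t(\mu)+|z|^2/2.$$

By (ii), no veto probability is clipped. A candidate has a Poisson$(2\varepsilon)$ number of active audits, which are independent of each other and of $z$. Given $z$, the number of vetoes is therefore Poisson with mean $\varepsilon-w(z)$. So the sub-probability density of proposing and accepting a value $|z|\le R$ is
$$(1-\tau)\frac{e^{-|z|^2/2}}{Z_R}\,e^{w(z)-\varepsilon}=\frac{(1-\tau)e^{-\varepsilon}}{Z_R}\,e^{f_t(\theta)-f_t(\mu)}.\tag{6}$$

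Next, $\psi(z)=R|z|^{-p-1}/s_p$, where $s_p\le(2\pi)^{p/2}$ is the area of the unit sphere. Markov's inequality gives $Z_R\ge(2\pi)^{p/2}/2$. Hence $Z_R\psi(z)\ge|z|^{-p-1}$, and (iii) shows that (5) is at most one. Multiplying (5) by $\tau\psi(z)$ gives the right side of (6) for $|z|>R$ as well.

The candidates in the infinite list are i.i.d., so the first accepted $z$ has density proportional to $\exp f_t(\mu+Az/\sqrt t)$ on $\mathbb R^p$. Its index is at most $J_k$, so the algorithm returns it. By (i), the change of variables to $\theta$ has a constant Jacobian. Thus $\theta\sim\pi_t$. ∎

*Proof of Theorem 4.3.* Write $X\lesssim Y$ if $X\le B^{C'}Y$ for a universal $C'$. "Large $k$" means $k\ge B^{C'}$ for a suitable universal $C'$. Put $e_j=c_j-\theta_0$ and $H=-\nabla^2L(\theta_0)$, so that $I/B\preceq H\preceq BI$. We verify the conditions of Lemma 4.2.

**Step 1: the estimates.** For $B^2\gamma\le j<k$, (R1) and (R2) give $\nabla L(c_j)=-H_je_j$ with $I/B\preceq H_j\preceq BI$. Projection onto $K_{j+1}$ does not increase the distance to $\theta_0$. With (R4), this yields
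$$|e_{j+1}|\le(1-B^{-2})|e_j|+\gamma/j.$$

Let $D=3B^3\gamma$. For $j\le3B^2\gamma$ we have $|e_j|\le B\le D/j$. If $j\ge2B^2\gamma$ and $|e_j|\le D/j$, then
$$|e_{j+1}|\le\frac Dj\Big(1-\frac1{2B^2}\Big)\le\frac D{j+1}.$$
By induction,
$$|e_j|\lesssim\gamma/j\ \ (j\le k),\qquad|g_j|\lesssim\gamma/j\ \ (j<k),\qquad|\mu-\theta_0|\lesssim\gamma/k.\tag{7}$$

By (7) and (R2), the projection in (1) acts only when $j\lesssim\gamma^2$. For those $j$ we have $|g_j-B(e_{j+1}-e_j)|\lesssim\gamma/j$. For all other $j$ this difference is zero. Summation by parts gives
$$\sum_{j<k}j^2(e_{j+1}-e_j)=(k-1)^2e_k-\sum_{j<k}(2j-1)e_j.$$
Hence $|\sum_{j<k}j^2g_j|\lesssim\gamma k+\gamma^5\lesssim\gamma k$. The gradients in the observed part of shard $k$ have a sum of norm at most $k^2B|e_k|+B\gamma k\lesssim\gamma k$.

**Step 2: the surrogate.** Let $n_j$ be the number of observations seen in shard $j$. By (R1), (R4) and (7), their Hessians at $c_j$ sum to $-n_jH+E_j$, with $\|E_j\|\lesssim\gamma j$.

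Since $\sum_jn_j(\mu-c_j)=0$, the vector $\nabla Q_t(\mu)$ equals the gradient sum of Step 1 plus $\sum_jE_j(\mu-c_j)$. Therefore
$$|\nabla Q_t(\mu)|\lesssim\gamma^2k,\qquad\|\nabla^2Q_t/t+H\|\lesssim\gamma/k.\tag{8}$$

**Step 3: the proposal.** The shards of round $n$ have indices above $k/4$. Their average Hessians are therefore within $\lesssim\gamma/k$ of $-H$. Put $W=I-H/B$ and $\varrho=1-1/(2B^2)$. For large $k$, both $W$ and every matrix applied to $v$ in the last update of (3) have norm at most $\varrho$.

After $s$ steps $v=V_sz$, where $\|V_s\|\le\varrho^s$. Telescoping the product gives $\|V_s-W^s\|\lesssim s\varrho^{s-1}\gamma/k$. The binomial series gives $H^{-1/2}=\sum_{s\ge0}\alpha_sW^s$, with $\alpha_s\le1$. Its terms with $s\ge2^n$ have total norm at most $2^{-n}\sum_ss\varrho^s\lesssim1/k$. Consequently
$$\|A-H^{-1/2}\|\lesssim\gamma/k,\qquad|\tilde u-Hu|\lesssim\gamma|z|/k.\tag{9}$$
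For large $k$ it follows that $A$ is invertible, $\|A\|+\|A^{-1}\|\lesssim1$, and $A'HA\succeq0.9I$. This proves (i).

**Step 4: the audits.** Let $|z|\le R$. Since $R\lesssim\gamma$, we have $|h|\lesssim\gamma k^{-3/2}$. So for large $k$ the segment from $\mu$ to $\theta$ lies in $\Theta$.

The prior term in (4) is $\lesssim|h|$. By (9), the second term is $\lesssim\gamma^3/k$. The third term equals
$$p\,h_a\,\partial_aQ_t(\mu)+\frac p2\,u_a\big(\nabla^2Q_t\,u/t+\tilde u\big)_a,$$
which is $\lesssim\gamma^3k^{-1/2}$ by (8), (9) and $p\le B$.

For an internal piece in shard $j$, the segment lies within $\lesssim\gamma/j$ of $c_j$. Taylor's theorem for $\nabla r_{i,m}$ and (R3) give
$$|r_{i,m}(\theta)-r_{i,m}(\mu)|\lesssim|h|\,\gamma^3\,\frac{\lambda_m\omega_{i,m}}{m+1}.$$
For the other pieces, (R3) gives the same bound directly. At lag $m$, each shard has internal weight at most $1$ and at most $m$ other pieces. Thus $\Omega_{t,m}\le k(m+1)$, and the last term of (4) is $\lesssim\gamma^4k^{-1/2}$.

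Altogether $|\hat w|\lesssim k^{-11/30}$. For large $k$ this is below $\varepsilon=k^{-10/30}/8$, which proves (ii).

**Step 5: the tails.** Let $\Lambda=f_t-\log\pi_0$, and let $\mathcal B$ be the ball of radius $t^{-1/10}$ about $\theta_0$. For large $k$, the ball $\mathcal B$ lies in $\Theta$ and contains every proposal with $|z|\le R$.

By (R3), the pieces that are not internal contribute at most $B\gamma k$ in total to $\Lambda$ and to each of its derivatives. Together with (7), (8) and Taylor's theorem, this gives
$$|\nabla\Lambda(\mu)|\lesssim\gamma^3k,\qquad\sup_{\mathcal B}\|\nabla^2\Lambda+tH\|\lesssim\gamma t^{9/10}+\gamma^2k^2.$$
So $\nabla^2\Lambda\preceq-0.9tH$ on $\mathcal B$ for large $k$. Hence, for $\theta=\mu+Az/\sqrt t\in\mathcal B$,
$$f_t(\theta)-f_t(\mu)\le|z|-0.4|z|^2.\tag{10}$$

For $|z|\ge R$, the right side is at most $-R|z|/4$. If $f_t$ is concave, this last bound extends along rays from $|z|=R$ to all $|z|>R$. We have $R\ge8(p+1)$. Since $k<2^{n+2}$, we also have $R^2/8\ge\log(1/\tau)$. Therefore
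$$e^{-R|z|/4}\le e^{-R^2/8}\,e^{-(p+1)|z|}\le\tau|z|^{-p-1}.$$

It remains to treat $\theta\notin\mathcal B$ under the second alternative in (R5). Inequality (10) gives $f_t(\theta_0)\le f_t(\mu)+1$. Also $|z|\le t(1+|\theta-\theta_0|)$ for large $k$. Hence, for large $k$,
$$e^{f_t(\theta)-f_t(\mu)}\le e^{1-\sqrt t}\,t^{p+1}|z|^{-p-1}\le\tau|z|^{-p-1}.$$
This proves (iii). ∎

*Proof of Corollary 4.5.* Couple the two samplers. A wide candidate precedes $J_k$ with probability at most $2\tau$. If none does, every candidate before $J_k$ has an active audit, and the samplers agree unless there are at least $N$ such audits in total.

In that case, place the candidates' intervals $[0,\varepsilon]$ end to end. The first $N$ gaps of the resulting rate-2 Poisson process are all at most $2\varepsilon$, which has probability at most $(4\varepsilon)^N$. The claim follows from $k\ge t^{1/3}$. ∎

*Proof of Proposition 4.6.* Tensor Chebyshev approximations of such functions converge uniformly on the cube, at a geometric rate in the degree that depends only on the neighbourhood and the bound (see Trefethen, 2017). So there are polynomials $P_i$ of degree $O(\log(i+1))$ in each variable with $|\ell_i-P_i|\le i^{-2}/16$. Store their sum.

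Use $\varepsilon=1/8$ at all times, and no wide candidates. Each audit holds one observation $y_\iota$, with $\Pr(\iota=i)=q_i\propto i^{-2}$ for $i\le t$. At time $t$, each candidate proposes from the density proportional to $\pi_0\exp\sum_iP_i$. Its audits use $\hat w=(\ell_\iota-P_\iota)(\theta)/q_\iota$.

Then $|\hat w|\le\pi^2/96<\varepsilon$ and $E(\hat w\mid\theta)=\sum_i(\ell_i-P_i)(\theta)$. The thinning calculation in (6) shows that the output has law $\pi_t$. The expected number of audits before the first free candidate is $2\varepsilon e^{2\varepsilon}<1$. ∎

### B Regularity of random streams

*Proof of Theorem 4.4(a).* Conditions (R1), (R2) and (R5) follow from the assumptions. Fix a large $k$. Let $F_i$ be the envelope of $\ell_i$, and put $M=Bk^{1/60}$. By Markov's inequality, $F_i\le M$ for all $i\le k^3$, except with probability $k^{-5}$. This gives (R3).

Replace $\ell_i$ by $\ell_i\mathbf 1\{F_i\le M\}$, which changes the mean of each derivative by at most $Bk^{-8}$. Take a $1/k$-net of $\Theta$ with at most $(3Bk)^p$ points. By Hoeffding's inequality, one entry of one centred sum in (R4), at one net point, exceeds $B\gamma j/(2p)$ in absolute value with probability at most $2e^{-\gamma/(8p^2)}$. There are at most $3p^2$ entries and $k^3$ segments. So the union of these events has probability at most $k^{-5}$ for large $k$.

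Passing from the net to $\Theta$ costs at most $j^2(M+B)/k\le2Mj$. Hence (R4) holds throughout shard $k$. Finally, sum the failure probabilities $2k^{-5}$ over $k\ge T^{1/3}$ and apply Theorem 4.3. ∎

*Proof of Theorem 4.4(b).* Take $B$ so large that (R1) holds, $EF^{500}\le B^{500}$ and $-\nabla^2L(\theta_0)\succeq2I/B$. The preceding argument and the Borel–Cantelli lemma give (R3) and (R4) for all large $t$, almost surely.

By (R4) with $\nu=0$, each grid score in round $n$ is within $O(2^{-29n/30})$ of the value of $L$. The grid has mesh $O(2^{-n/p})$, so the quadratic growth of $L$ makes $|\hat\theta_n-\theta_0|$ decay geometrically in $n$. Thus the sets $K_j$ shrink to $\theta_0$ and eventually contain the ball of radius $j^{-1/2}$ about it. Since $\gamma\to\infty$, (R2) holds for all large $t$.

Sum (R4) over the shards, and bound the remaining pieces by (R3). Uniformly on $\Theta$,
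$$f_t(\theta)-f_t(\theta_0)\le-ct|\theta-\theta_0|^2+O(\gamma k^2).$$
Here $\gamma k^2=o(t^{4/5})$, and $f_t=-\infty$ outside $\Theta$. This gives (R5), and Theorem 4.3 applies. ∎

*Proof of Theorem 4.4(c).* The proof of (b) used independence only to obtain (R3) and (R4). It suffices to establish these, for a $C^3$ function $L$ with quadratic growth.

The Kalman prediction variances satisfy $P_0=\sigma_x^2/(1-\phi^2)$ and
$$P_{m+1}=\sigma_x^2+\phi^2\sigma^2P_m/(P_m+\sigma^2).$$
This map contracts in $P_m$ by the factor $\max_\Theta\phi^2<1$. Differentiating in $\theta$ gives a triangular system with the same contraction factor. So for some $\rho<1$, the functions $P_m$ are bounded in $C^3(\Theta)$, and $P_m-P_{m-1}=O(\rho^m)$ in that norm.

With $G_r=P_r/(P_r+\sigma^2)$, the predictor of $y_i$ from $m$ earlier observations is $\sum_{s\le m}b_{m,s}y_{i-s}$, where
$$b_{m,s}=\phi^s\,G_{m-s}\prod_{r=m-s+1}^{m-1}(1-G_r).$$
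After enlarging $\rho<1$, we get $b_{m,s}=O(\rho^s)$ and $b_{m,s}-b_{m-1,s}=O(\rho^m)$ in $C^3(\Theta)$. It follows, enlarging $\rho$ once more, that each $\nabla^\nu\ell_{i,m}$ with $\nu\le3$ is a constant plus a quadratic form in $y_{i-m:i}$, whose coefficients have absolute sum $O(\rho^m)$. Since $\max_{i\le t}y_i^2=O(\log t)$ almost surely, (R3) holds for all large $t$.

Put $L=\sum_mE\ell_{m+1,m}$, which converges in $C^3(\Theta)$. Each entry of a sum in (R4) has mean $O(1)$. Its centred version is $\xi'W\xi-\operatorname{tr}W$ for a standard normal vector $\xi$. Here $\|W\|=O(1)$ and $|W|=O(j)$, because the coefficient matrix has bounded absolute row sums and the spectral density is bounded.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\Pr\big(|\xi'W\xi-\operatorname{tr}W|>x\big)\le2\exp\big\{-c\min(x^2/|W|^2,\ x/\|W\|)\big\}.$$
For $x$ a fixed multiple of $\gamma j$, the bound is at most $2e^{-c'\gamma}$. Take a union bound over the segments and a $k^{-3}$-net of $\Theta$, and use (R3) between net points. The Borel–Cantelli lemma then gives (R4) for all large $t$.

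Finally, let $S_\theta$ be the spectral density, which is bounded above and below on $\Theta$. Kolmogorov's prediction formula gives
$$L(\theta_0)-L(\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\frac{S_{\theta_0}}{S_\theta}-1-\log\frac{S_{\theta_0}}{S_\theta}\Big)\ge c\int_{-\pi}^{\pi}(S_\theta-S_{\theta_0})^2.$$
By Parseval's identity, the last integral dominates a constant times the squared distance between the autocovariances at lags $0,1,2$. The true $\phi$ is nonzero, so $\theta$ is a smooth function of these three autocovariances near their true values. Since $\Theta$ is bounded, $L(\theta_0)-L(\theta)\ge c'|\theta-\theta_0|^2$ on $\Theta$. ∎
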